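# Lower Bounds on Fixed-Shape Tubes in Safe Multirate Control of Analytic Differentially-Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multirate controller for a differentially-flat system plans in linear coordinates and tightens the safe set by a tube containing the tracking error. We ask how thin this tube can be in the physical state when the disturbance is matched, the inputs are unlimited, and the tracker acts through the flat input. Where a system is static feedback linearizable, the tube can be arbitrarily thin. We prove a converse for analytic systems that are nowhere static feedback linearizable. In any analytic flat coordinates with bounded disturbance gain, every convex tube that is built from $K$ fixed shapes and serves an open set of references has width at least $cK^{-\gamma}\bar d$ at disturbance level $\bar d\le1$. The constants depend on the coordinates and the reference set, but not on the tracker. For small disturbances, the Riccati tube of Agrawal et al. is therefore within a constant factor of the best rigid tube for these systems. For the unicycle in its standard flat coordinates, we find the exact least heading margin of a rigid tube and the sharp dependence on $K$.

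## I. INTRODUCTION

Safe navigation under disturbances is often achieved by planning a nominal trajectory and surrounding it with a tube. The planner must keep the whole tube inside the safe set, so the width of the tube determines how much free space is lost. A matched disturbance can be attenuated at will when the inputs are unlimited, which suggests that a better tracker should make this loss as small as desired.

Several tube parameterizations keep the planning problem tractable. The cross-section may be fixed [2], scaled [3], or a polytope with fixed normals and moving faces [4], [5]. For feedback linearizable systems, tubes have been combined with multirate planning [6] and with online tuning of the tracker bandwidth [7]. These works construct tubes, and so give upper bounds on their width. Limits on robust invariance are known for constrained linear systems [8], but they do not address the effect of a linearizing transformation.

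Agrawal, Parwana, Cosner, Rosolia, Ames and Panagou [1] gave a constructive multirate design for differentially-flat systems. They linearize the system by dynamic feedback and obtain one ellipsoidal tube from a Riccati equation. Dynamic extension and tightening in flat coordinates also appear in recent learning-based designs [9]. As observed in [1], a matched disturbance can become unmatched in these coordinates. This leaves open whether the resulting margin is due to the Riccati equation, to a poor flat output, or to the architecture itself.

In this work, we show that the margin cannot be removed within the architecture. For analytic systems that are nowhere static feedback linearizable, we prove three results.

1. In any analytic flat coordinates with bounded disturbance gain, no tracker acting through the flat input makes a convex tube with finitely many shapes arbitrarily thin over an open set of references (Theorem 1).
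2. For second-order systems with a bounded safe set, tightening by a neighborhood of the origin in flat space can never be enforced by a constraint on the physical state alone (Theorem 2).
3. For the $m$-dimensional unicycle in its standard coordinates, with least reference speed $\nu>\bar d$, the least heading margin of a rigid tube is $\arcsin(\bar d/\nu)$. With $K$ shapes and $\bar d<\nu/2$, it has order $(\bar d/\nu)K^{-1/(m-1)}$ (Theorem 3).

We know of no earlier lower bound of this kind.

## II. PRELIMINARIES

Norms are Euclidean, and $\|d\|_\infty$ is the supremum norm of a signal. The open ball is $\mathbb B(z,r)$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. Sums of sets are Minkowski sums, and $\mathcal C\ominus\mathcal D=\{z:z+\mathcal D\subset\mathcal C\}$. We write $DX$ for the Jacobian of a map $X$.

### A. Differentially-Flat Systems

Consider the system
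$$\dot x=f(x)+g(x)(u+d),\qquad \|d\|_\infty\le\bar d, \tag{1}$$
where $x$ lies in an open subset of $\mathbb R^n$, $u,d\in\mathbb R^m$, the maps $f,g$ are real analytic, and $\operatorname{rank}g=m$. As in [1], we describe flatness through dynamic feedback.

**Definition 1.** *Flat coordinates* for (1) consist of an analytic endogenous feedback
$$\dot y=a(x,y,v),\qquad u=b(x,y,v),\qquad y\in\mathbb R^q,\ v\in\mathbb R^m,$$
and an analytic diffeomorphism $\xi=\Xi(x,y)$ onto a connected open set $\mathcal N\subset\mathbb R^{n+q}$, such that the undisturbed closed loop is $\dot\xi=A\xi+Bv$ with $(A,B)$ controllable.

Let $X(\xi)$ be the $x$-component of $\Xi^{-1}(\xi)$. It is a submersion. Let $W=(\partial_x\Xi\,g)\circ\Xi^{-1}$ be the *disturbance gain*, and let $\mathcal G_0=\operatorname{im}g$. Then
$$\dot\xi=A\xi+Bv+W(\xi)d,\qquad DX(\xi)W(\xi)=g(X(\xi)), \tag{2}$$
$$DX(\xi)(A\xi+Bv)-f(X(\xi))\in\mathcal G_0(X(\xi))\quad\text{for all }\xi,v. \tag{3}$$

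**Remark 1.** Locally, an endogenous feedback loses no trajectories [11]. Hence, for each $k$, the tuples $(x,u,\dots,u^{(k-1)})(0)$ of smooth undisturbed closed-loop trajectories fill a set with interior in $\mathbb R^{n+km}$. This is the only consequence of endogeneity that we use, and only Theorem 2 needs it.

**Definition 2.** System (1) is *statically linearizable* if, on some nonempty open set, a change of state and an invertible static feedback make its undisturbed dynamics linear and controllable.

Put $\mathcal G_{j+1}=\mathcal G_j+[f,\mathcal G_j]$. By the theorem of Jakubczyk and Respondek [12], such a linearization exists near a point exactly when, near that point, the $\mathcal G_j$ are involutive, have constant rank, and eventually equal $\mathbb R^n$.

**Example 1 (Unicycle: Flat coordinates).** For $m\ge2$, let $p\in\mathbb R^m$ be a position and $h$ a unit heading vector, with
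$$\dot p=hh^T(u+d),\qquad \dot h=(I-hh^T)(u+d).$$
For $m=2$ this is the unicycle: the components of $u$ along and across $h$ are the speed and the turn rate. Since $f=0$ and $m<n=2m-1$, it is not statically linearizable.

The standard extension (see [13] for $m=2$) adds the commanded speed $y>0$, with $\dot y=h^Tv$ and $u=yh+(I-hh^T)v/y$. With $w=yh$, the flat state is $\xi=(p,w)$, as in [1], and
$$\dot p=w+hh^Td,\qquad \dot w=v+y(I-hh^T)d. \tag{4}$$
Here $\mathcal N=\{w\ne0\}$ and $X(p,w)=(p,w/\|w\|)$.

### B. Tubes and Clearance

Fix a nonempty open set $U$ with compact closure in $\mathcal N$. A *reference* is a solution $z:[0,t_1]\to U$ of $\dot z=Az+Bv_{\rm ref}$ with piecewise constant $v_{\rm ref}$.

**Definition 3.** A *tube* assigns to each reference compact convex sections $\mathcal T(t)$, with $z(t)\in\mathcal T(t)\subset\mathcal N$, that have the following property. For every disturbance with $\|d\|_\infty\le\bar d$, some integrable input $v$ keeps the solution of (2) from $\xi(0)=z(0)$ inside $\mathcal T(t)$.

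The tube is *rigid* if $\mathcal T(t)=z(t)+\mathcal D$ for one fixed set $\mathcal D$. It has *$K$ shapes* if there are fixed compact convex sets $\mathcal D_1,\dots,\mathcal D_K$ such that every section is a translate of
$$s_1\mathcal D_1+\dots+s_K\mathcal D_K,\qquad s_i\ge0. \tag{5}$$

The translation and the weights may depend arbitrarily on the reference and on time. Thus (5) covers scaled tubes, switching within a finite library, and zonotopes with fixed generator directions. The tracker may be nonlinear, have memory, and even know the future disturbance.

**Definition 4.** The *clearance* of a tube is the supremum of $\|X(\xi)-X(z(t))\|$ over all references, times, and $\xi\in\mathcal T(t)$. Its infimum over rigid tubes is $\mu_{\rm rig}(\bar d)$. Its infimum over tubes with $K$ shapes is $\mu_K(\bar d)\le\mu_{\rm rig}(\bar d)$.

**Remark 2.** For a safe set $\mathcal S$, the planner of [1] imposes $z\in\mathcal C\ominus\mathcal D$, where $\mathcal C=X^{-1}(\mathcal S)$. The clearance of a rigid tube is the least $\varepsilon$ such that, for every $\mathcal S$, this constraint accepts all $z\in U$ with $X(z)\in\mathcal S\ominus\mathbb B_\varepsilon$.

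## III. LOWER BOUND CONSTRUCTION

The construction has one part for each layer of the controller. For the planner, we find a reference at which every available shape is visible in the physical state. For the tracker, we find a disturbance direction that it cannot oppose invisibly. Both parts use the constant subspaces
$$L=\bigcap_{\xi\in\mathcal N}\ker DX(\xi),\qquad E=\operatorname{im}B+L+AL. \tag{6}$$
Errors in $L$ cost no clearance at any reference. The space $E$ collects the directions in which the tracker can push by using its input and such errors. Let $\Pi$ be the orthogonal projector onto $L^\perp$, so that $DX=DX\,\Pi$.

### A. High-Level Planning

We use the following sublevel estimate [14]. If $j\ge1$ and $|\phi^{(j)}|\ge1$ on an interval, then the set where $|\phi|\le\beta$ has length at most $C_j\beta^{1/j}$.

**Lemma 1.** *For every ball $\mathbb B(z_*,r_0)\subset\mathcal N$ there are $c_1>0$ and an integer $\kappa\ge1$ with the following property. For any $K\ge1$ and any unit vectors $e_1,\dots,e_K\in L^\perp$, some $z_0$ in the ball satisfies*
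$$\|DX(z_0)e_i\|\ge c_1K^{-\kappa},\qquad i=1,\dots,K.$$

*Proof.* For a unit vector $e\in L^\perp$, the analytic map $DX(\cdot)e$ is not identically zero on the connected set $\mathcal N$. Hence one of its components has a nonzero directional derivative of some order $j\ge0$ at $z_*$. The same component, direction and order work for all vectors near $e$ and all points near $z_*$.

By compactness of the unit sphere, there are $\kappa\ge1$, $c'\in(0,1]$ and a ball $\mathbb B'\subset\mathbb B(z_*,r_0)$ such that, for every unit $e\in L^\perp$, one such derivative of order $j\le\kappa$ has modulus at least $c'$ throughout $\mathbb B'$. Apply the sublevel estimate on lines in the corresponding direction and integrate over these lines. For $\beta\le c'$ this gives
$$\operatorname{vol}\{z\in\mathbb B':\|DX(z)e\|<\beta\}\le C\beta^{1/\kappa},$$
with $C$ independent of $e$. When $j=0$ the set is empty.

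Take $\beta=c_1K^{-\kappa}$ with $c_1\le c'$ and $Cc_1^{1/\kappa}<\operatorname{vol}\mathbb B'$. The $K$ exceptional sets then fail to cover $\mathbb B'$. ∎

### B. Low-Level Tracking

The use of $E$ is in the spirit of Willems' geometric theory of high-gain feedback [15]. The next lemma relates this linear object to the Lie brackets of (1). It is akin to the theorem that dynamic linearization implies static linearization for single-input systems [16].

**Lemma 2.** *For every $\xi\in\mathcal N$ we have $DX(\xi)E\subset\mathcal G_0(X(\xi))$. If equality holds at some $\xi$, then (1) is statically linearizable.*

*Proof.* Varying $v$ in (3) gives $DX\operatorname{im}B\subset\mathcal G_0$. For $l\in L$ we have $DX\,l=0$, so $X$ and $DX$ take the same values at $\xi$ and $\xi+sl$ for small $s$. Subtracting (3) at these two points gives $DX(\xi)Al\in\mathcal G_0$. This proves the inclusion.

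If equality holds at one point, it holds on an open set $O$, because the rank cannot drop nearby. Since $X$ is an open map, we may replace $O$ by a nonempty open subset such that each $\mathcal G_j$ with $j\le n+q$ has constant rank and a frame on $X(O)$. Put $E_j=E+AE+\dots+A^jE$. We prove by induction that $\mathcal G_j$ is involutive and
$$DX(\xi)E_j=\mathcal G_j(X(\xi)),\qquad\xi\in O. \tag{7}$$

Suppose vector fields $V,V'$ on $O$ satisfy $DX\,V=\sum_i\alpha_iY_i$ and $DX\,V'=\sum_k\alpha'_kY'_k$. Here the coefficients are functions of $\xi$, and the fields $Y_i,Y'_k$ are evaluated at $X(\xi)$. Symmetry of the second derivative of $X$ gives
$$DX[V,V']=\sum_{i,k}\alpha_i\alpha'_k[Y_i,Y'_k]+\sum_k(V\alpha'_k)Y'_k-\sum_i(V'\alpha_i)Y_i. \tag{8}$$

Assume (7) for some $j$, and let $(Y_k)$ be a frame of $\mathcal G_j$. Apply (8) to two constant fields in $E_j$. They commute, and by (7) their coefficients at a given point can be chosen freely. Hence $\mathcal G_j$ is involutive.

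Now apply (8) to $V=A\xi$ and a constant field $V'=e\in E_j$, for which $[V,V']=-Ae$. By (3), $DX\,V$ is $f$, with constant coefficient one, plus a combination of the columns of $g$. Since $\mathcal G_j$ is involutive and contains these columns,
$$-DX\,Ae\equiv\sum_k\alpha'_k[f,Y_k]\pmod{\mathcal G_j}.$$
The coefficients are again free at each point, so (7) holds for $j+1$.

Controllability gives $E_{n+q-1}=\mathbb R^{n+q}$, and hence $\mathcal G_{n+q-1}=\mathbb R^n$. The theorem of [12] now applies. ∎

**Example 2 (Unicycle: The missing direction).** The kernel of $DX(p,w)$ is spanned by $(0,w)$. It turns with the heading, so $L=\{0\}$ and $E=\operatorname{im}B$. The space $DX\,E$ contains all rotations of $h$ but misses forward motion. The tracker can oppose a speed disturbance only by holding an error along $w$. At another reference, the same error is a heading error.

## IV. MAIN RESULT

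Lemma 1 lets us choose a reference at which given directions cost clearance. Lemma 2 shows that the cost-free directions miss part of the disturbance. One assumption and one further lemma turn these facts into a bound.

**Assumption 1.** The gain $W$ is bounded on $\mathcal N\cap(U+L)$.

**Remark 3.** This holds whenever $W$ is bounded on the flat domain, which corresponds to Assumption 1 of [1]. It is automatic when $L=\{0\}$, as for the unicycle.

**Lemma 3.** *Suppose that (1) is not statically linearizable and that Assumption 1 holds. Then there are a ball $U_0=\mathbb B(z_*,2r_0)\subset U$ with $r_0\le1$, unit vectors $\lambda\perp E$ and $d_0\in\mathbb R^m$, and constants $c_0,M>0$ with the following property. On the connected component $\Omega$ of $\mathcal N\cap(U_0+L)$ that contains $U_0$,*
$$\|DX(\xi)-DX(\xi')\|\le M\|\Pi(\xi-\xi')\|, \tag{9}$$
$$\lambda^TW(\xi)d_0\ge c_0. \tag{10}$$

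*Proof.* Fix $z_*\in U$, and let $M>0$ be a Lipschitz constant of $DX$ on a ball about $z_*$ in $U$. Take $U_0$ inside this ball.

The map $\pi(\xi)=z_*+\Pi(\xi-z_*)$ sends $U_0+L$ into $U_0$. For $\xi\in U_0$, the segment from $\xi$ to $\pi(\xi)$ lies in $U_0$ and is parallel to $L$. Thus $X=X\circ\pi$ on $U_0$, and by analyticity on all of $\Omega$. Differentiating gives $DX(\xi)=DX(\pi(\xi))$ on $\Omega$, which proves (9).

Let $x_*=X(z_*)$. By Lemma 2, some nonzero $\ell\in\mathcal G_0(x_*)$ is orthogonal to $DX(z_*)E$. The vector $\lambda=DX(z_*)^T\ell$ is orthogonal to $E$, and it is nonzero because $X$ is a submersion. Scale $\ell$ so that $\|\lambda\|=1$, and choose a unit vector $d_0$ with $\ell^Tg(x_*)d_0>0$. By (2), for $\xi\in\Omega$,
$$\lambda^TW(\xi)d_0=\ell^Tg\big(X(\pi(\xi))\big)d_0+\ell^T\big(DX(z_*)-DX(\xi)\big)W(\xi)d_0.$$
By (9) and Assumption 1, the right side equals $\ell^Tg(x_*)d_0+O(r_0)$ uniformly on $\Omega$. A small $r_0$ gives (10). ∎

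**Theorem 1 (Main Result).** *Consider the analytic system (1).*

*(a) Suppose it is not statically linearizable. For any flat coordinates and any $U$ satisfying Assumption 1, there are $c,\gamma>0$ such that*
$$\mu_K(\bar d)\ge c\,K^{-\gamma}\min\{\bar d,1\}\qquad\text{for all }K\ge1,\ \bar d>0. \tag{11}$$

*(b) For any flat coordinates and any $U$, there is $C$ such that the Riccati tube of [1] has clearance at most $C\bar d$ for all small $\bar d$.*

*(c) If the system is statically linearizable, it has flat coordinates in which $\mu_{\rm rig}(\bar d)=0$ for every $U$ and every $\bar d$.*

*Proof.* For (a), we may assume $\bar d\le1$, since a tube for one disturbance level is a tube for every smaller level. Fix the data of Lemma 3 and a tube with shapes $\mathcal D_1,\dots,\mathcal D_K$. The constants $c_0,\dots,c_4$ do not depend on the tube, on $K$, or on $\bar d$.

*First, we choose the reference.* Let $\Delta_i$ be the diameter of $\Pi\mathcal D_i$, and let $e_i\in L^\perp$ be the unit direction of a chord attaining it. If $\Delta_i=0$, choose $e_i$ arbitrarily. Lemma 1 gives $z_0\in\mathbb B(z_*,r_0)$ with
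$$\|DX(z_0)e_i\|\ge\beta:=c_1K^{-\kappa}\quad\text{for all }i.$$
Set
$$r=c_2\beta,\qquad\tau=c_3r,\qquad\rho_0=c_4\tau\bar d,$$
where
$$c_2=\min\Big\{\frac1{4M},\frac{r_0}{2c_1}\Big\},\quad c_3=\frac1{1+\sup_{U_0}\|A\xi\|},\quad c_4=\min\Big\{1,\frac{c_0}{2+2\|A\|}\Big\}.$$
Then $\rho_0\le\tau\le r\le r_0/2$. The reference $z(t)=e^{At}z_0$ stays in $\mathbb B(z_0,r)$ for $t\in[0,\tau]$.

Let $\zeta\in\mathcal T(t)$ satisfy $\|\Pi(\zeta-z(t))\|\le\rho_0$. The segment from $z(t)$ to $\zeta$ lies in $\mathcal N$ by convexity of $\mathcal T(t)$, and in $U_0+L$ because $2r\le r_0$. Therefore, by (9),
$$\zeta\in\Omega\quad\text{and}\quad\|DX(\zeta)-DX(z_0)\|\le2rM\le\beta/2. \tag{12}$$

*Second, we show that some section is wide.* Let $\rho(t)$ be the diameter of $\Pi\mathcal T(t)$, and suppose that $\rho(t)<\rho_0$ on $[0,\tau]$. Apply the constant disturbance $\bar d\,d_0$, take an input that keeps $\xi$ in the tube, and put $e=\xi-z$.

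By (12), $\xi(t)\in\Omega$. Since $\lambda\perp E$, we have $\lambda^TB=0$, $\lambda^Te=\lambda^T\Pi e$ and $\lambda^TAe=\lambda^TA\Pi e$. Hence (2) and (10) give
$$\rho_0\ge\lambda^Te(\tau)\ge\tau\big(c_0\bar d-\|A\|\rho_0\big).$$
As $\tau\le1$, this implies $(1+\|A\|)\rho_0\ge c_0\tau\bar d$, contrary to the choice of $c_4$. So there is a time $t$ with $\rho:=\rho(t)\ge\rho_0$.

*Third, we convert width into clearance.* At this time, (5) gives $\rho\le\sum_is_i\Delta_i$. Hence some index has $s_i\Delta_i\ge\rho/K$. The section contains a translate of $s_i\mathcal D_i$, so it contains a segment whose projection by $\Pi$ has direction $e_i$ and length at least $\rho/K$.

Contract this segment toward $z(t)$ by the factor $\rho_0/\rho$. We obtain a segment $[\zeta',\zeta'']\subset\mathcal T(t)$ on which (12) holds, with $\Pi(\zeta''-\zeta')=\sigma e_i$ and $\sigma\ge\rho_0/K$. Then
$$\|X(\zeta'')-X(\zeta')\|=\sigma\Big\|\int_0^1DX\big(\zeta'+s(\zeta''-\zeta')\big)e_i\,ds\Big\|\ge\frac{\beta\rho_0}{2K}.$$
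One of $X(\zeta')$, $X(\zeta'')$ is therefore at distance at least $\beta\rho_0/(4K)$ from $X(z(t))$. This proves (11) with $\gamma=2\kappa+1$ and $c=c_1^2c_2c_3c_4/4$.

*Finally, we prove the upper bounds.* For fixed Riccati parameters, [1, Lemma 2] gives a gain $F$ and a centered ellipsoid $\mathcal E$ such that $\bar w\mathcal E$ is invariant for $\dot e=(A+BF)e+w$ whenever $\|w\|_\infty\le\bar w$. Let $U'\subset\mathcal N$ be a compact neighborhood of the closure of $U$, and put $\bar w=\bar d\max_{U'}\|W\|$. For small $\bar d$ we have $U+2\bar w\mathcal E\subset U'$. Then $\bar w\mathcal E$ defines a rigid tube, and (b) follows because $DX$ is bounded on $U'$.

Part (c) is the classical matching argument [10]. A static linearization gives flat coordinates with $q=0$ and $W=BW_0$. Let $\bar w=\bar d\max_{U'}\|W_0\|$. Choose $F$ and $P\succ0$ with $(A+BF)^TP+P(A+BF)=-I$, and apply $v=v_{\rm ref}+Fe-kB^TPe$. While $\xi\in U'$,
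$$\frac d{dt}e^TPe\le-\|e\|^2-2k\|B^TPe\|^2+2\bar w\|B^TPe\|\le-\|e\|^2+\frac{\bar w^2}{2k}.$$
For large $k$, the ellipsoid $\{e^TPe\le\|P\|\bar w^2/k\}$ therefore defines a rigid tube. It shrinks to a point as $k\to\infty$. ∎

**Remark 4.** The bound (11) also holds for polytopic sections cut out by $J$ inequalities with fixed normals and arbitrary offsets, with $K=\binom J{n+q-1}$. Each edge is determined by $n+q-1$ independent active inequalities. A section thus has at most $K$ edges, with directions from a fixed list of at most $K$ vectors. Use their normalized nonzero projections as the $e_i$. Any two vertices are joined by a path of edges, so some edge has projected length at least $\rho/K$. This is all that the third step needs.

Theorem 1 confines the references to a bounded set of flat states. One might instead constrain only their physical part, by shrinking $\mathcal S$, as is done for positions in [1, Example 2]. Call (1) *second order* if $x=(x',x'')$ and its first block of equations is $\dot x'=x''$.

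**Theorem 2.** *Let (1) be second order and not statically linearizable, and let $\mathcal S$ be bounded. Take any flat coordinates, any neighborhood $\mathcal D$ of the origin, and any $x_0\in X(\mathcal N)$. Then some flat state $z$ with $X(z)=x_0$ lies outside $\mathcal C\ominus\mathcal D$.*

The proof finds straight lines in the fibers of $X$, an idea related to the ruled-manifold criterion of Rouchon and Sluis [17], [18].

*Proof. First, we show that $X$ is affine along $E$.* Write $X=(X',X'')$ and let $\theta\in E$. The first block of $g$ vanishes, so Lemma 2 gives $DX'\theta\equiv0$. Hence $D^2X'(\theta,\cdot)\equiv0$. By (3), $X''(\xi)=DX'(\xi)A\xi$. Differentiating twice along $\theta$ gives
$$DX''\theta=DX'A\theta,\qquad D^2X''(\theta,\theta)=0.$$
Thus $X$ is affine on every segment in $\mathcal N$ parallel to $\theta$.

*Second, we show that $\bar m:=\dim E-\dim L\ge m$.* On each ball in $\mathcal N$, the map $X$ is an analytic function of $\eta=\Pi\xi$. Along undisturbed trajectories, $\omega=\dot\eta-\Pi A\eta$ lies in the $\bar m$-dimensional space $\Pi E$. Also, $u$ is a smooth function of $(x,\dot x)$.

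The tuple $(x,u,\dots,u^{(k-1)})$ is therefore a smooth function of $(\eta,\omega,\dots,\omega^{(k-1)})$, which has at most $n+q+k\bar m$ independent entries. If $\bar m<m$ and $k=q+1$, this number is less than $n+km$. Countably many balls cover $\mathcal N$, so the tuples would form a null set. This contradicts Remark 1.

*Finally, we find the rejected flat state.* Suppose that $z+\mathbb B_\varepsilon\subset\mathcal C$ for some $\varepsilon>0$ and all $z\in X^{-1}(x_0)$. Fix one such $z$. By Lemma 2, $DX(z)$ has rank less than $m$ on $E$. Since $\bar m\ge m$, there is $\theta\in E\setminus L$ with $DX(z)\theta=0$.

By the first step, $X(z+t\theta)=x_0$ for as long as the line stays in $\mathcal N$. Each such point has its $\varepsilon$-ball in $\mathcal C\subset\mathcal N$, so the line never leaves $\mathcal N$. Consequently $z+\mathbb R\theta+\mathbb B_\varepsilon\subset\mathcal C$.

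Since $\theta\notin L$, analyticity gives $e\in\mathbb B_\varepsilon$ with $DX(z+e)\theta\ne0$. The points
$$X(z+e+t\theta)=X(z+e)+t\,DX(z+e)\theta,\qquad t\in\mathbb R,$$
then form a whole line in the bounded set $\mathcal S$, a contradiction. ∎

**Example 3 (Quadrotor).** The planar quadrotor $\ddot p=u_1(\sin\phi,\cos\phi)-(0,1)$, $\ddot\phi=u_2$ is flat and second order. Its distribution $\mathcal G_1$ contains $\partial_\phi$ and the thrust field, but at no point their bracket $(\cos\phi,-\sin\phi)\cdot\partial_{\dot p}$. So it is not statically linearizable. Theorem 2 applies to all of its flat coordinates, and Theorem 1(a) to all that satisfy Assumption 1.

**Example 4 (The second-order hypothesis is needed).** On $\mathbb C\times\mathbb R\times\mathbb C$, consider
$$\dot x_1=(1+\mathrm iu_1)x_3,\qquad\dot x_2=u_1,\qquad\dot x_3=u_2+\mathrm iu_3.$$
Here $\mathcal G_0$ is nowhere involutive. The extension $y=u_1$ gives global flat coordinates $\xi=(x_1,x_2,(1+\mathrm iy)x_3,y)$. We have
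$$x_3(\xi+e)-x_3(\xi)=\frac{e_3-\mathrm i\,x_3(\xi)e_4}{1+\mathrm i(\xi_4+e_4)},$$
and so $\|X(\xi+e)-X(\xi)\|\le\sqrt{1+|x_3(\xi)|^2}\,\|e\|$ for every $y$. If $x_0$ is interior to $\mathcal S$ and $\mathcal D$ is small, the whole fiber over $x_0$ lies in $\mathcal C\ominus\mathcal D$.

**Discussion.** For a statically linearizable system, added gain improves the tube of [1] by an unbounded factor. Under the hypotheses of Theorem 1(a), and for small disturbances, any redesign of the tracker and of a fixed number of shapes gains at most a bounded factor. A clearance of $\varepsilon\bar d$ requires at least $(c/\varepsilon)^{1/\gamma}$ shapes.

The bound concerns the tube that the planner must fit into the safe set, and the actual tracking error can be much smaller. It does not cover a tracker that corrects $u$ directly and bypasses the linearizing feedback.

## V. SHARP RESULTS FOR THE UNICYCLE

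We now compute the margin for (4). The references are all nominal trajectories, of any duration, with $\nu\le\|w_{\rm ref}\|\le\bar\nu$ and $\|v_{\rm ref}\|\le\bar v$. We consider tubes whose position errors are uniformly bounded.

The *heading clearance* is the supremum of the angle between $w$ and $w_{\rm ref}$ over all sections. Let $\vartheta_{\rm rig}$ and $\vartheta_K$ be its infima over rigid tubes and over tubes with $K$ shapes. Below, $c_m$ and $C_m$ are positive constants that depend only on $m$ and may change from line to line.

**Theorem 3.** *Let $\delta=\bar d/\nu>0$.*

*(a) If $\delta<1$, then $\vartheta_{\rm rig}=\arcsin\delta$.*

*(b) If $\delta<1/2$, then for all $K\ge1$,*
$$c_m\,\delta K^{-1/(m-1)}\le\vartheta_K\le C_m\,\delta K^{-1/(m-1)}.$$

*The upper bounds are approached by linear trackers with arbitrarily small position error.*

*Proof.* Write the error as $(e_p,e_w)$, and let $h_r$ be the reference heading.

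*First, we show that the velocity error must approach $\bar d$.* Take a straight reference at speed $\nu$ and the constant disturbance $d=-\bar d\,h_r$. Split $e_w$ into a scalar part $e_\parallel$ along $h_r$ and a perpendicular part $e_\perp$. If $\psi$ is the angle between $h$ and $h_r$, then
$$h_r^T\dot e_p=e_\parallel-\bar d\cos^2\psi. \tag{13}$$
We claim that (13) is negative whenever $\|e_w\|<\bar d$. In this range $\cos\psi>0$, which settles the case $e_\parallel\le0$. If $e_\parallel>0$, then
$$\bar d\sin^2\psi=\frac{\bar d\,\|e_\perp\|^2}{\|w\|^2}<\frac{\bar d\,(\bar d-e_\parallel)(\bar d+e_\parallel)}{(\nu+e_\parallel)^2}\le\bar d-e_\parallel,$$
which proves the claim.

For $R<\bar d$, compactness makes (13) uniformly negative on $\{\|e_w\|\le R\}$. The position error is bounded, so along a sufficiently long straight reference some section contains a point with $\|e_w\|>R$.

*Second, we prove the lower bounds.* A rigid tube has a compact convex set $\mathcal D$ containing the origin. By the first step, $\mathcal D$ contains a point with $\|e_w\|=\bar d$. Choose $w_{\rm ref}$ of length $\nu$ such that $w_{\rm ref}+e_w$ is perpendicular to $e_w$. The heading error there is $\arcsin\delta$.

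For $K$ shapes, let $\Delta_i$ and $e_i$ be the length and unit direction of a longest chord of the velocity projection of $\mathcal D_i$. A spherical cap of angle $\alpha$ has area at most $C_m\alpha^{m-1}$. Hence some $h_r$ makes an angle of at least $\alpha=c_mK^{-1/(m-1)}$ with every line $\mathbb Re_i$.

Along a straight reference in this direction, the velocity projection of some section has diameter $\rho\ge\bar d/2$. It contains a translate of $\sum_i[0,s_i\Delta_ie_i]$, and $\sum_is_i\Delta_i\ge\rho$. The parts of these segments perpendicular to $h_r$ have total length at least $\rho\sin\alpha$. So their sum has width at least $\rho\sin\alpha/(m-1)$ along one axis of an orthonormal basis of $h_r^\perp$. Since $\|w\|\le\nu+\rho$ on the section, one of its points has
$$\sin\psi\ge\frac{\sin\alpha}{2(m-1)}\cdot\frac\rho{\nu+\rho}\ge c_m\,\delta K^{-1/(m-1)}.$$

*Third, we construct the rigid tube.* Fix $k>0$ and $\sigma>0$ with $\bar d+3\sigma<\nu$. Put
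$$s=e_w+ke_p,\qquad v=v_{\rm ref}-k's,\qquad\mathcal D=\{k\|e_p\|\le\bar d+2\sigma,\ \|s\|\le\sigma\}.$$
On $\mathcal D$ we have $\|e_w\|\le\bar d+3\sigma$, and so $0<y<\bar\nu+\nu$. By (4),
$$\dot e_p=-ke_p+s+hh^Td,\qquad\dot s=-k's+y(I-hh^T)d+k\dot e_p.$$
The first equation shows that $\|e_p\|$ strictly decreases when $k\|e_p\|=\bar d+2\sigma$. The last two terms of the second are bounded on $\mathcal D$ independently of $k'$. For large $k'$, therefore, $\|s\|$ strictly decreases when $\|s\|=\sigma$.

Thus $\mathcal D$ is robustly invariant, with heading clearance at most $\arcsin((\bar d+3\sigma)/\nu)$ and position error at most $\nu/k$. Letting $\sigma\to0$ and $k\to\infty$ proves (a).

*Finally, we construct the tube with $K$ shapes.* Use the same tracker with $2\bar d+3\sigma<\nu$. Then $y\ge\nu-\bar d-3\sigma>\bar d$, so $1+h^Td/y\ge c_*$ for some $c_*>0$ independent of $k$.

Let $Q=I-h_rh_r^T$ and $\chi=kQe_p$. Since $Qh=Qe_w/y$ and $Qe_w=Qs-\chi$,
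$$\dot\chi=k\big(1+h^Td/y\big)(Qs-\chi)+k\dot Qe_p.$$
The last term has norm at most $\bar v$, because $\|\dot Q\|\le\bar v/\nu$. From $\chi(0)=0$ we obtain $\|\chi\|\le\sigma+\bar v/(kc_*)$, and hence $\|Qe_w\|\le2\sigma+\bar v/(kc_*)$. Given $\varepsilon>0$, a small $\sigma$ and large $k,k'$ therefore ensure
$$(e_p,e_w)\in\{0\}\times[-\bar d\,h_r,\bar d\,h_r]+\mathbb B_\varepsilon. \tag{14}$$

Divide each face of the cube $[-1,1]^m$ into $J^{m-1}$ equal cells, with $J$ the largest integer such that $2m(J+1)^{m-1}\le K$. Let the $e_i$ be the normalized vertices of the cells. Every unit vector can be written as $h_r=\sum_is_ie_i$ with $s_i\ge0$, using only vertices within an angle $\alpha\le C_mK^{-1/(m-1)}$ of $h_r$. We may assume that $K$ is large enough for $\alpha\le\pi/4$, since (a) covers the remaining values. Then $1\le\sum_is_i\le\sqrt2$.

Take $\mathcal D_i=\{0\}\times[-\bar d\,e_i,\bar d\,e_i]+\mathbb B_\varepsilon$. The set $\sum_is_i\mathcal D_i$ contains the right side of (14). Up to $\sqrt2\,\varepsilon$, its velocity projection extends at most $\bar d$ along $h_r$ and at most $\bar d\tan\alpha$ across it. For small $\varepsilon$ these sets define a tube, and letting $\varepsilon\to0$ gives
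$$\tan\vartheta_K\le\frac{\delta\tan\alpha}{1-\delta}\le C_m\,\delta K^{-1/(m-1)}.\qquad∎$$

A disturbance equal to 10% of the least speed thus forces a heading margin of about $5.7^\circ$ on every rigid tube in these coordinates. By (14), the actual position and heading errors can both be made arbitrarily small, so this margin is due entirely to the fixed shape. The experiments of [1] constrain only the position and are unaffected. The margin matters once the orientation is constrained, as for an elongated robot in a narrow passage.

## VI. CONCLUSIONS

For analytic systems with bounded disturbance gain, and trackers acting through the flat input, tubes with finitely many convex shapes can be arbitrarily thin over some open set of references exactly when the system is statically linearizable. Otherwise the Riccati tube of [1] already has the best order in the disturbance level as that level tends to zero. For the $m$-dimensional unicycle with $\bar d<\nu/2$, reducing the heading margin by a factor $\varepsilon$ takes on the order of $\varepsilon^{-(m-1)}$ shapes.

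The constants in Theorem 1 depend on the flat coordinates. It remains open whether, for a fixed family of physical references, a sequence of different flat outputs can drive the clearance to zero.
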